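# Reweighted estimating equations for circular densities and their derivatives: locally minimax rates under Hölder smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** The local moment estimators of Di Marzio, Fensore, Panzera and Taylor have mean squared error of order $n^{-2s/(2s+1)}$ for a circular density with an even number $s$ of derivatives. We replace this common rate by the best rate available at each individual density. To do so we fit a non-negative sin-polynomial and divide the local weight by the fit itself. Suppose that the data are independent, that the density is Hölder of known order $s>0$ near the estimation point, and that the degree is at least $s-1$. For large $n$, our estimators of the density and of its derivatives of order below $s$ then attain, up to a constant factor, the minimax risk over the Hölder densities within Hellinger distance $n^{-1/2}$ of the truth. No positivity or flatness condition is needed. If $s$ is unknown, the risk bound holds with $n/\log n$ in place of $n$. For $s>2$ the worst rate at a point where the density takes a small value $\varphi$ is $(\varphi/n)^{2s/(2s+1)}+\sqrt\varphi/n+n^{-4/3}$. Also for $s>2$, at suitable points near the zero of a cardioid we improve by a power of $n$ on every symmetric kernel estimator with non-random tuning.

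**Keywords and phrases:** Circular data, density derivatives, Fekete points, Hellinger distance, local likelihood, local minimax risk, sin-polynomials.

## 1. Introduction

Directions and times of day are recorded as angles, and their distributions are often very uneven. Few flights land in the middle of the night, and at many sites there are directions from which the wind almost never blows. Circular densities therefore tend to have deep valleys, and they may vanish. A convergence rate that is the same at every point says little about these regions.

Kernel estimation for such data goes back at least to [8]. Di Marzio et al. [5] reduce its bias by matching local moments of a sin-polynomial of degree $p$ with those of the sample. Their Result 3.6 gives the mean squared error rate $n^{-2s/(2s+1)}$, with $s=p+1$ for odd $p$ and $s=p+2$ for even $p$. Rates of this form also hold for higher order kernels [18], finite order expansions [7] and flat-top kernels [17]. They cannot be improved over a whole Hölder ball, but they can be improved at particular densities.

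The closest work we know of in this direction is Euclidean. For $s\le2$, Patschkowski and Rohde [13] show that, up to logarithmic factors, a kernel estimator with a local bandwidth has risk
$$
(f(\theta)/n)^{2s/(2s+1)}+n^{-2s/(s+1)},\tag{1.1}
$$
and they give corresponding lower bounds. Ray and Schmidt-Hieber [14, 15] extend rates of this form to $s>2$ under the flatness condition $|f^{(i)}|\le Cf^{1-i/s}$, $1\le i<s$. This condition excludes every zero of order below $s$, including the ordinary quadratic one.

In this paper we treat all $s>0$ and all derivatives of order below $s$, for independent data and without flatness. We keep the sin-polynomial model of [5], but let the fit determine its own weights. The risk of the resulting estimator is, up to a constant, the local minimax risk at every density in the class. It is never of larger order than the rate in [5], and it is of smaller order at every zero. For $s>2$ the local risk is not determined by $f(\theta)$, and it may be either larger or smaller than (1.1).

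Several ingredients are borrowed. Our criterion is a local likelihood in the sense of [9] and [11]; a circular version with a log-polynomial model is studied in [4]. The benchmark is the Hellinger modulus of [6], localised at a single function as in [3]. The likelihood analysis uses the midpoint argument for convex models [12, 19], and the rule for unknown smoothness is Lepski's [10]. To our knowledge, the new contributions are the attainment of the benchmark and the explicit rates in the valleys for $s>2$. Both concern densities to which flatness does not apply. The main step is to show that a non-negative smooth function has a polynomial approximation with small *relative* error, even across its zeros. We obtain it from the classical weighted Fekete points [16].

Section 2 defines the estimators. Section 3 contains the general risk bounds, followed by explicit rates. Section 4 compares the method with symmetric kernel estimators, and Section 5 describes its limitations.

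## 2. The estimators

Let $\Theta_1,\dots,\Theta_n$, $n\ge2$, be independent angles with density $f$. Angles near the estimation point $\theta$ are identified with real numbers. For $0<h\le1$ put
$$
W_h:=[\theta-h,\theta+h],\qquad F(h):=\int_{W_h}f,\qquad N(h):=\#\{i:\Theta_i\in W_h\}.
$$
For non-negative functions and a set $V$ write $H_V^2(f,g):=\int_V(\sqrt f-\sqrt g)^2$. We abbreviate this to $H_h^2$ when $V=W_h$, and to $H^2$ when $V$ is the circle.

Let $\mathcal S_p$ be the space of sin-polynomials $Q(\alpha)=\sum_{k=0}^p\beta_k\sin^k(\alpha-\theta)$. The equations of [5] are
$$
\frac1n\sum_{i=1}^nK_\kappa(\Theta_i-\theta)\tau(\Theta_i)=\int K_\kappa(\alpha-\theta)\tau(\alpha)Q(\alpha)\,d\alpha,\tag{2.1}
$$
where $K_\kappa$ is a symmetric kernel and $\tau$ runs over $p+1$ cosines and sines. The weight in (2.1) ignores the fact that the counts fluctuate least where $f$ is small. We replace it by $\mathbf 1_{W_h}/Q$ and take $\tau\in\mathcal S_p$. This gives
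$$
\frac1n\sum_{\Theta_i\in W_h}\frac{\tau(\Theta_i)}{Q(\Theta_i)}=\int_{W_h}\tau(\alpha)\,d\alpha,\qquad\tau\in\mathcal S_p.\tag{2.2}
$$
These are the score equations of a concave criterion, through which we also impose non-negativity.

**Definition 2.1.** The *reweighted fit* $\hat Q_h$ maximises
$$
\mathcal L(Q):=\frac1n\sum_{\Theta_i\in W_h}\log Q(\Theta_i)-\int_{W_h}Q
$$
over the $Q\in\mathcal S_p$ that are non-negative on $W_h$. Among several maximisers we take the one of least $L^2(W_h)$ norm.

A maximiser exists because $\mathcal L$ is upper semicontinuous and tends to $-\infty$ as $Q$ tends to infinity in this cone. It solves (2.2) whenever it is positive on $W_h$. Optimising over multiples of $\hat Q_h$ shows that $\int_{W_h}\hat Q_h=N(h)/n$.

### 2.1. Known smoothness

Given $s>0$, let $\hat h$ be the smallest $h\in\{1,1/2,1/4,\dots\}$ such that
$$
(nh^{s+1})^2\ge N(h)+1.\tag{2.3}
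$$
We estimate $f^{(j)}(\theta)$ by $\hat f^{(j)}(\theta;p):=\hat Q_{\hat h}^{(j)}(\theta)$, where derivatives are taken with respect to the angle.

### 2.2. Unknown smoothness

Let $\mathcal H_n:=\{2^{-k}:k\ge0,\ 2^{-k}\ge1/n\}$ and $A>0$. Let $\tilde h$ be the largest $h\in\mathcal H_n$ such that
$$
H^2_{h'}(\hat Q_h,\hat Q_{h'})\le A\,\frac{\log n}{n}\qquad\text{for all }h'\in\mathcal H_n,\ h'\le h.\tag{2.4}
$$
The estimator is $\tilde f^{(j)}(\theta;p):=\hat Q_{\tilde h}^{(j)}(\theta)$.

**Remark 2.1.** Both estimators are rotation equivariant, and both are non-negative for $j=0$. Neither uses the Hölder constant of $f$. The closed form of [5] is lost, since each fit requires a concave maximisation in $p+1$ variables.

## 3. Large sample results

Fix $s>0$, $L>0$ and $0<\delta\le1$. Put $\ell:=\lceil s\rceil-1$ and $I:=W_\delta$. For a function that is $C^\ell$ on $I$ define
$$
[g]:=\sup_{\alpha\ne\alpha'\in I}\frac{|g^{(\ell)}(\alpha)-g^{(\ell)}(\alpha')|}{|\alpha-\alpha'|^{s-\ell}}.
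$$
Let $\Sigma(L)$ be the set of circular densities with $[f]\le L$. Nothing is assumed outside $I$.

Throughout, $p\ge\ell$ and $0\le j\le\ell$. Unless stated otherwise, the constants $c,C,n_0$ and those implied by $\lesssim$ and $\asymp$ depend only on $(p,s,L,\delta)$. In particular, they do not depend on $f$, $\theta$ or $n$.

For $f\in\Sigma(L)$ and real $\nu\ge1$ define the neighbourhood and the local modulus
$$
U_\nu(f):=\{g\in\Sigma(2L):H^2(f,g)\le1/\nu\},\qquad
\omega_j(f;\nu):=\sup_{g\in U_\nu(f)}|g^{(j)}(\theta)-f^{(j)}(\theta)|.
$$
The Hölder radius is doubled so that densities on the boundary of $\Sigma(L)$ can also be perturbed.

A Taylor polynomial has a small absolute error, which is not enough once we divide by a density that may vanish. The approximation we need is provided by the following

**Result 3.1.** *Let $g\ge0$ be $C^\ell$ and not identically zero on a compact interval of length $d$. Put $\Delta:=\max g^{(\ell)}-\min g^{(\ell)}$. There is a polynomial $P$ of degree at most $\ell$ such that, at every point of the interval,*
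$$
|g(x)-P(x)|\le2(\ell+1)\,\frac{d^\ell\Delta}{\max g}\;g(x).
$$

*Proof.* In the Appendix. □

Our main statement concerns the estimator of Section 2.1.

**Result 3.2.** *For all $n\ge n_0$ and all $f\in\Sigma(L)$,*
$$
\frac{\omega_j^2(f;n)}{32}\le\inf_T\sup_{g\in U_n(f)}E_g\big[T-g^{(j)}(\theta)\big]^2\le\sup_{g\in U_n(f)}E_g\big[\hat f^{(j)}(\theta;p)-g^{(j)}(\theta)\big]^2\le C\,\omega_j^2(f;n).
$$
*The infimum is over all estimators, including those constructed with knowledge of $f$.*

*Proof.* In the Appendix. □

Thus a single estimator has the optimal order of risk on all the neighbourhoods $U_n(f)$ at once, with no logarithmic loss. For unknown smoothness we have

**Result 3.3.** *There is $A_0$, depending only on $p$, with the following property. If $A\ge A_0$ and $0<s\le p+1$, then for all $n\ge n_0$ and $f\in\Sigma(L)$,*
$$
E_f\big[\tilde f^{(j)}(\theta;p)-f^{(j)}(\theta)\big]^2\le C\,\omega_j^2(f;n/\log n).
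$$
*Here $C$ and $n_0$ may also depend on $A$.*

*Proof.* In the Appendix. □

A logarithmic loss is known to be unavoidable, in general, for pointwise adaptation to smoothness [2, 10]. We do not claim that it is necessary at every $f$.

### 3.1. Explicit rates

We begin with bounds that hold throughout the class.

**Result 3.4.** *Let $f\in\Sigma(L)$ and $n\ge n_0$. Then*
$$
\omega_j^2(f;n)\lesssim\inf_{0<h\le\delta}\Big\{h^{2(s-j)}+\frac{nF(h)+1}{n^2h^{2j+2}}\Big\}\lesssim n^{-2(s-j)/(2s+1)}.\tag{3.1}
$$
*Moreover, with $\varphi:=f(\theta)$,*
$$
\omega_0^2(f;n)\lesssim
\begin{cases}
(\varphi/n)^{2s/(2s+1)}+n^{-2s/(s+1)}&\text{if }s\le2,\\[2pt]
(\varphi/n)^{2s/(2s+1)}+\sqrt\varphi/n+n^{-4/3}&\text{if }s>2.
\end{cases}\tag{3.2}
$$

*Proof.* In the Appendix. □

For $j=0$ and even $s$, the last expression in (3.1) is the rate in Result 3.6 of [5]. The first line of (3.2) is the rate (1.1) of [13]. The exact order at zeros and in valleys is given by the following

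**Result 3.5.** *Let $f\in\Sigma(L)$, $B\ge1$ and $n\ge n_0$. The constants may now also depend on $B$.*

*i) Suppose that $B^{-1}(\alpha-\theta)^{2m}\le f(\alpha)\le B(\alpha-\theta)^{2m}$ on $I$, for an integer $m$ with $0\le2m<s$. Then*
$$
\omega_j^2(f;n)\asymp
\begin{cases}
n^{-2(2m-j)/(2m+1)}&\text{if }j<m,\\
n^{-2(s-j)/(2s+1-2m)}&\text{if }m\le j\le\ell.
\end{cases}
$$

*ii) Suppose that $s>2$ and that, for some $b\ge0$ and $\alpha_0\in W_{\delta/2}$,*
$$
B^{-1}\{b+(\alpha-\alpha_0)^2\}\le f(\alpha)\le B\{b+(\alpha-\alpha_0)^2\}\quad\text{on }I.
$$
*Then*
$$
\omega_0^2(f;n)\asymp\min\Big\{\Big(\frac{f(\theta)}n\Big)^{\frac{2s}{2s+1}},\ f(\theta)\,n^{-\frac{2s-2}{2s-1}}\Big\}+\frac{\sqrt b}n+n^{-4/3}.\tag{3.3}
$$

*In particular, for $s>2$ and every $\varphi\in[0,1/4]$, the order in (3.2) is attained by some $f\in\Sigma(L)$ with $f(\theta)=\varphi$.*

*Proof.* In the Appendix. □

Formula (3.3) shows that for $s>2$ the level $f(\theta)$ does not determine the risk. At the bottom of a valley, the term $\sqrt b/n$ can exceed (1.1). On the side of a valley whose floor is zero, the risk can fall below (1.1). There the scarcity of observations near the floor is informative about the density at nearby points.

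## 4. Comparative performance

The gain on the side of a valley cannot be obtained by tuning (2.1). When that system is non-singular, its solution at $\theta$ has the form
$$
\hat f_K(\theta)=\frac1n\sum_{i=1}^nK(\Theta_i-\theta),\qquad K\text{ even},\quad\int_{-\pi}^\pi K=1.\tag{4.1}
$$
Indeed, the system is linear, is invariant under reflection about $\theta$, and reproduces constants. The kernel estimators of [7] and [17] also have this form.

**Result 4.1.** *Let $f(\alpha)=(1-\cos\alpha)/(2\pi)$, $s>2$, $p\ge\ell$ and $\theta_n:=n^{-(s+1)/(3(2s-1))}$. For large $n$,*
$$
\sup_{|\theta|\le\theta_n}E\big[\hat f(\theta;p)-f(\theta)\big]^2\le Cn^{-4/3}.
$$
*On the other hand, every estimator (4.1) with a non-random kernel, possibly depending on $n$ and $f$, satisfies*
$$
E\big[\hat f_K(\theta_n)-f(\theta_n)\big]^2\ge c\,n^{-4/3}\,n^{(s-2)/(3(2s-1))}.
$$

*Proof.* In the Appendix. □

For example, take $p=3$ and $s=4$. The general rate in [5] is $n^{-8/9}$. At $\theta_n=n^{-5/21}$, no non-random choice of symmetric kernel, order and concentration does better than $n^{-26/21}$. The reweighted fit attains $n^{-4/3}$.

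## 5. Discussion

Dividing the local weight by a non-negative fit turns the sin-polynomial method into one that is rate optimal at each Hölder density. The argument uses only two properties of the model: it has finite dimension, and it approximates non-negative functions with small relative error.

Our results concern orders of magnitude. We have not optimised the constants, including the threshold in (2.4), and we make no claim about small samples. We also assume independence throughout, so the $\alpha$-mixing result of [5] is not extended here.

On the torus or the sphere, a density can vanish along a curve that is not algebraic, and Result 3.1 has no direct analogue. Whether the local modulus can be attained there is a natural next question.

## Appendix

*Proof of Result 3.1.* By scaling, take the interval to be $[0,1]$. If $\Delta>\frac12\max g$, the choice $P=0$ works, so assume the contrary.

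Suppose first that $g>0$. Choose $x_0,\dots,x_\ell$ maximising
$$
\prod_{i<k}|x_i-x_k|\Big/\prod_ig(x_i).
$$
These points are distinct. Put $w_i(x):=\prod_{k\ne i}(x-x_k)$ and $c_i:=g(x_i)/|w_i(x_i)|$. Replacing $x_i$ by $x$ cannot increase the criterion, so
$$
c_i|w_i(x)|\le g(x)\qquad\text{for all }x\text{ and }i.
$$
Let $P$ interpolate $g$ at these points, and let $c_*:=\max_ic_i$. Since $|w_i|\le1$, Lagrange's formula gives $|P|\le(\ell+1)c_*$.

For any $i$ and any $x$ other than a node, Newton's formula gives
$$
g(x)-P(x)=w_i(x)\big\{g[(x_k)_{k\ne i},x]-g[x_0,\dots,x_\ell]\big\}.
$$
Each of the two divided differences is a value of $g^{(\ell)}/\ell!$. Hence $|g-P|\le\Delta|w_i|$ for every $i$.

It follows that $\max g\le(\ell+1)c_*+\Delta$, and so $c_*\ge\max g/(2\ell+2)$. Taking $i$ with $c_i=c_*$ gives $|g-P|\le\Delta g/c_*$, which is the claim.

If $g$ has zeros, apply this to $g+\varepsilon$. The resulting polynomials are uniformly bounded, so we may pass to a limit along a sequence $\varepsilon\to0$. □

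**Preliminaries.** Fix a smooth function $\chi$ with values in $[0,1]$, equal to one near zero and supported in $(-1,1)$.

Let $V\subset I$ be an interval of half-length $h$, and let $[\psi]_V$ be the Hölder seminorm on $V$. Subtracting a Taylor polynomial and using the equivalence of norms on polynomials gives
$$
\max_V|\psi^{(i)}|\lesssim h^{s-i}[\psi]_V+h^{-i-1}\int_V|\psi|,\qquad0\le i\le\ell.\tag{A.1}
$$
By the Cauchy–Schwarz inequality,
$$
\int_V|g-f|\le2H_V(f,g)\Big(\int_Vf\Big)^{1/2}+H_V^2(f,g).\tag{A.2}
$$
By (A.1) with $V=I$, the derivatives of $f\in\Sigma(L)$ up to order $\ell$ are bounded by $C$ on $I$. Therefore $f_*(x):=f(\theta+\arcsin x)$ has bounded derivatives up to order $\ell$, and bounded Hölder seminorm, on $[-\sin\delta,\sin\delta]$. Finally, define
$$
R_\nu(h):=\frac{\nu F(h)+1}{(\nu h^{s+1})^2}.
$$
In the four lemmas below, $f\in\Sigma(L)$ and $\nu\ge1$.

**Lemma A.1.** *Let $t\ge1$, and let $g\ge0$ be an integrable function, not necessarily a density. If $[g]\le t$ and $H^2(f,g)\le t/\nu$, then $|g^{(j)}(\theta)-f^{(j)}(\theta)|\lesssim t\,\omega_j(f;\nu)$.*

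*Proof.* For a large constant $M$ put $g_1:=f+(g-f)/(Mt)$. Then $g_1\ge0$ and $[g_1]\le3L/2$. Convexity of $H^2$ gives $H^2(f,g_1)\le1/(M\nu)$, and (A.2) gives $|\int g_1-1|\le3(M\nu)^{-1/2}$.

By (A.1), $g_1$ and its derivatives up to order $\ell$ are bounded on $I$, uniformly in large $M$. Hence there is a fixed smooth function $\rho$ on the circle, with values in $[0,1]$ and vanishing near $\theta$, such that $\int\rho g_1\ge1/4$ and $[\rho g_1]\le C$. Put
$$
g_2:=(1-\lambda\rho)g_1,\qquad\lambda:=\Big(\int g_1-1\Big)\Big/\int\rho g_1.
$$
Then $|\lambda|\le12(M\nu)^{-1/2}$ and $H^2(g_1,g_2)\le\lambda^2\int g_1$. For $M$ large enough, $g_2$ is therefore a density in $U_\nu(f)$. Near $\theta$ we have $g_2-f=(g-f)/(Mt)$, and the claim follows. □

**Lemma A.2.** *Let $h\le\delta$ and $t\ge1$, and let $Q\in\mathcal S_p$ be non-negative on $W_h$. If $H_h^2(Q,f)\le t/\nu$ and $R_\nu(h)\le t$, then $|Q^{(j)}(\theta)-f^{(j)}(\theta)|\lesssim t^2\omega_j(f;\nu)$.*

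*Proof.* Put $\psi:=Q-f$. By (A.2),
$$
\int_{W_h}|\psi|\le\frac{3t\sqrt{\nu F(h)+1}}\nu\le3t^2h^{s+1}.
$$
Let $T\in\mathcal S_\ell$ be the Taylor polynomial of $f_*$ at zero, evaluated at $\sin(\alpha-\theta)$. Then $|f-T|\lesssim h^s$ on $W_h$, and $[T]\le C$.

The sin-polynomial $Q-T$ thus has $L^1(W_h)$ norm at most $Ct^2h^{s+1}$. Equivalence of norms on polynomials and the chain rule give $|(Q-T)^{(i)}|\lesssim t^2h^{s-i}$ on $W_h$ for $i\le\ell+1$. Consequently $[\psi]_{W_h}\lesssim t^2$, and (A.1) gives $|\psi^{(i)}|\lesssim t^2h^{s-i}$ on $W_h$ for $i\le\ell$.

Define $g(\alpha):=f(\alpha)+\chi((\alpha-\theta)/h)\psi(\alpha)$. By Leibniz's rule, $[g]\lesssim t^2$. On $W_h$ the function $g$ lies between $f$ and $Q$, and elsewhere it equals $f$. So $g\ge0$ and $H^2(f,g)\le t/\nu$. Since $g=Q$ near $\theta$, Lemma A.1 completes the proof. □

**Lemma A.3.** *If $h\le\delta$ and $F(h)>0$, there is $P\in\mathcal S_p$ with $f\le2P$ on $W_h$ and*
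$$
a:=\int_{W_h}\frac{(f-P)^2}P\lesssim\frac1\nu\big\{R_\nu(h)^{-1}+R_\nu(h)^{-1/2}\big\}.
$$

*Proof.* Let $M:=\max_{W_h}f$, so that $M\ge F(h)/(2h)$. Result 3.1, applied to $f_*$ on $[-\sin h,\sin h]$, gives $P\in\mathcal S_\ell$ with $|f-P|\le\eta f$ on $W_h$, where $\eta=C_1h^s/M$.

If $\eta\le1/2$, then $f\le2P$ and $a\le2\eta^2F(h)\le4\eta^2hM$. If $\eta>1/2$, take instead the constant $P=M$, for which $a\le2hM$. In both cases $a\lesssim hM\min(\eta^2,\eta)$, so
$$
a\lesssim\min\{h^{2s+2}/F(h),\ h^{s+1}\}.
$$
When $\nu F(h)\ge1$, the first bound gives $\nu a\lesssim R_\nu(h)^{-1}$. Otherwise the second gives $\nu a\lesssim R_\nu(h)^{-1/2}$. □

If $F(h)=0$, then $\hat Q_h=f=0$ on $W_h$ almost surely. In that case we set $a=0$, and the next lemma is trivial.

**Lemma A.4.** *Let $P$ and $a$ be as in Lemma A.3. There are $t_0,c_0>0$, depending only on $p$, such that*
$$
\Pr\{H_h^2(\hat Q_h,f)>5t/n\}\le e^{-c_0t}\qquad\text{for }t\ge\max(t_0,128na).
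$$

*Proof.* We use three standard inequalities [1, Chapters 11–12]. Let $\mathcal G$ be a separable class of functions, let $S:=\sup_{u\in\mathcal G}\sum_i\{u(\Theta_i)-Eu(\Theta_i)\}$, and let $\varepsilon_i$ be independent random signs.

- *Symmetrisation:* $ES\le2E\sup_u\sum_i\varepsilon_iu(\Theta_i)$.
- *Contraction:* composing every $u$ with a $k$-Lipschitz map that fixes zero multiplies the last expectation by at most $k$.
- *Bousquet's inequality:* if the centred functions are bounded by $\beta$ and have variance at most $\sigma^2$, then for $x>0$,
$$
\Pr(S\ge ES+x)\le\exp\Big\{-\frac{x^2}{2n\sigma^2+4\beta ES+2\beta x/3}\Big\}.
$$

All integrals below are over $W_h$, and all functions are set to zero outside it. Since $P$ is a non-zero sin-polynomial, it has finitely many zeros. On $\mathcal S_p$ define
$$
J(\psi):=\int\frac{\psi^2}{P+|\psi|}.
$$
This functional is continuous, even and convex, and it is positive except at zero. Hence $\mathcal K:=\{J\le t/n\}$ is a compact convex body.

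For $Q\ge0$ we have $H_h^2(Q,P)\le2J(Q-P)$. Also $H_h^2(P,f)\le a$. It therefore suffices to bound the probability that $J(\hat Q_h-P)\ge t/n$.

*Step 1: reduction to an empirical process.* On this event, choose $\lambda\in(0,1]$ such that $\psi:=\lambda(\hat Q_h-P)$ has $J(\psi)=t/n$. Note that $\psi\ge-P$. The concave criterion $\mathcal L$ is non-decreasing along the segment from $P$ to $\hat Q_h$. Differentiating it at $P+\psi/2$ gives
$$
\frac1n\sum_i\zeta(\psi/P)(\Theta_i)\ge\int\psi,\qquad\zeta(x):=\frac{2x}{2+x}.\tag{A.3}
$$
On $[-1,\infty)$ the map $\zeta$ is $4$-Lipschitz and bounded by $2$ in absolute value.

For any $\psi\ge-P$, the quantity $2P+\psi$ is at least $P$ and lies between $(P+|\psi|)/2$ and $2(P+|\psi|)$. Therefore
$$
\int P\,\zeta(\psi/P)^2\le8J(\psi),\qquad\int\{\psi-P\,\zeta(\psi/P)\}=\int\frac{\psi^2}{2P+\psi}\ge\frac{J(\psi)}2.
$$
Since $J(\psi)=t/n\ge128a$, the Cauchy–Schwarz inequality gives
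$$
\int f\,\zeta(\psi/P)-\int\psi\le\sqrt{8aJ(\psi)}-\frac{J(\psi)}2\le-\frac t{4n}.
$$
With (A.3), this shows that $S\ge t/4$ for the class $\mathcal G:=\{\zeta(\psi/P):\psi\in\mathcal K,\ \psi\ge-P\}$. For this class we may take $\beta=4$ and, since $f\le2P$, $n\sigma^2=16t$.

*Step 2: the expectation of $S$.* Choose $e_0,\dots,e_p\in\mathcal K$ whose determinant in a fixed basis has maximal absolute value. By Cramer's rule, every $\psi\in\mathcal K$ equals $\sum_k\lambda_ke_k$ with $|\lambda_k|\le1$.

For $\Lambda\ge1$ let $\mathcal A:=\{\alpha\in W_h:|e_k|\le\Lambda P\text{ for all }k\}$. Where $|e_k|>\Lambda P$ we have $e_k^2/(P+|e_k|)\ge\Lambda P/2$. Hence
$$
n\int_{W_h\setminus\mathcal A}f\le\frac{4(p+1)t}\Lambda,
$$
and the restrictions of the functions to $W_h\setminus\mathcal A$ contribute at most $16(p+1)t/\Lambda$ to $ES$.

By symmetrisation and contraction, the restrictions to $\mathcal A$ contribute at most
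$$
8\sum_{k=0}^p\Big(n\int_{\mathcal A}\frac{fe_k^2}{P^2}\Big)^{1/2}\le8(p+1)\sqrt{2(1+\Lambda)t}.
$$
Taking $\Lambda=t^{1/3}$ gives $ES\le32(p+1)t^{2/3}$, which is at most $t/8$ for $t\ge t_0$. Bousquet's inequality with $x=t/8$ completes the proof. □

*Proof of Result 3.2.* **Lower bound.** Let $g\in U_n(f)$ and $D:=g^{(j)}(\theta)-f^{(j)}(\theta)$. For any estimator, Le Cam's two-point argument bounds the sum of the risks at $f$ and $g$ from below by
$$
\frac{D^2}2\int\min(f^{\otimes n},g^{\otimes n})\ge\frac{D^2}4\Big(1-\frac{H^2(f,g)}2\Big)^{2n}\ge\frac{D^2}{16}.
$$
Taking the supremum over $g$ gives the first inequality. The second is immediate.

**Upper bound at $f$.** For $n\ge n_0$ we have $\hat h\le\delta$, because $N(h)\le n$. For dyadic $h\le\delta$ put
$$
t_h:=\max\{R_n(h),1/R_n(h)\},\qquad Z_h:=\hat Q_h^{(j)}(\theta)-f^{(j)}(\theta),
$$
and write $\omega:=\omega_j(f;n)$. We need three estimates.

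First, Lemma A.3 gives $na\lesssim t_h$. By Lemmas A.4 and A.2, $\Pr(|Z_h|>Ct^2\omega)\le e^{-c_0t}$ for $t\ge Ct_h$. Hence
$$
(EZ_h^4)^{1/2}\lesssim t_h^4\,\omega^2.\tag{A.4}
$$

Second, on $\{\hat h=h\}$ condition (2.3) holds at $h$ and fails at $h/2$. With $\mu:=nF(h)$ and $N(h/2)\le N(h)$, this implies
$$
\frac{4^{-s-1}}{R_n(h)}<\frac{N(h)+1}{\mu+1}\le\frac1{R_n(h)}.
$$
If $R_n(h)=t_h$ is large, this forces $\mu\ge t_h-1$ and $N(h)\le\mu/2$. If $1/R_n(h)=t_h$ is large, it forces $N(h)\ge ct_h(\mu+1)$. The count $N(h)$ is binomial with mean $\mu$, so in either case Chernoff's bounds give
$$
\Pr(\hat h=h)\le Ce^{-ct_h}.\tag{A.5}
$$
For bounded $t_h$ this inequality is trivial.

Third, let $\lambda\ge1$ and $\lambda h\le\delta$. Taylor's formula at $\theta$, with the coefficients bounded by (A.1) on $W_h$, gives $F(\lambda h)\lesssim\lambda^{s+1}\{F(h)+h^{s+1}\}$. Since $(nh^{s+1})^{-1}\le R_n(h)^{1/2}$, it follows that
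$$
R_n(\lambda h)\lesssim\lambda^{-s-1}\{R_n(h)+R_n(h)^{1/2}\}.
$$
If both $t_h$ and $t_{\lambda h}$ are at most $t$, then $\lambda^{s+1}\lesssim t^2$. So at most $C\log(2t)$ dyadic $h\le\delta$ have $t_h\le t$.

Combining this count with (A.4) and (A.5),
$$
EZ_{\hat h}^2\le\sum_h(EZ_h^4)^{1/2}\Pr(\hat h=h)^{1/2}\lesssim\omega^2\sum_ht_h^4e^{-ct_h/2}\lesssim\omega^2.
$$

**Upper bound on $U_n(f)$.** The estimator does not depend on $L$, so the bound just proved applies to each $g\in U_n(f)$ with $2L$ in place of $L$. The corresponding modulus at $g$ involves densities $g'$ with $[g']\le4L$ and $H^2(f,g')\le4/n$. By Lemma A.1, both $g'^{(j)}(\theta)$ and $g^{(j)}(\theta)$ lie within $C\omega$ of $f^{(j)}(\theta)$. That modulus is therefore at most $C\omega$. □

*Proof of Result 3.3.* Put $\nu:=n/\log n$. By Lemma A.3 there is a constant $C_1$ such that $h\le\delta$ and $R_\nu(h)\ge C_1$ imply $a\le1/\nu$.

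For large $n$, the smallest element of $\mathcal H_n$ satisfies $R_\nu(h)\ge C_1$, while every $h\ge\delta/4$ violates this inequality. Let $h_*$ be the largest element of $\mathcal H_n$ such that the inequality holds for all $h\in\mathcal H_n$ with $h\le h_*$. Then $h_*<\delta/4$ and
$$
R_\nu(h_*)\le4^{s+1}R_\nu(2h_*)<4^{s+1}C_1.
$$

Apply Lemma A.4 with $t=(A/20)\log n$, noting that $na\le\log n$ for $h\le h_*$. If $A\ge A_0(p)$ and $n$ is large, a union bound shows that, with probability at least $1-n^{-2p-4}$,
$$
H_h^2(\hat Q_h,f)\le\frac A{4\nu}\qquad\text{for all }h\in\mathcal H_n,\ h\le h_*.
$$
On this event the triangle inequality shows that $h_*$ satisfies (2.4), so $\tilde h\ge h_*$. Then (2.4) with $h=\tilde h$ and $h'=h_*$ gives $H_{h_*}^2(\hat Q_{\tilde h},f)\le9A/(4\nu)$. By Lemma A.2 on $W_{h_*}$, the error is at most $C\omega_j(f;\nu)$.

On the complementary event, we use $\int_{W_h}\hat Q_h\le1$ and equivalence of norms to get $|\hat Q_h^{(j)}(\theta)|\lesssim h^{-j-1}\le n^{p+1}$. This event contributes at most $Cn^{-2}$ to the risk.

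Finally, Lemma A.1 with $g=f+\nu^{-1}\{1+(\alpha-\theta)^j\}\mathbf 1_I$ shows that $\omega_j(f;\nu)\gtrsim1/\nu$. The term $Cn^{-2}$ is therefore absorbed. □

*Proof of Result 3.4.* For $g\in U_n(f)$, apply (A.1) and (A.2) to $\psi=g-f$ on $W_h$. This gives the first inequality in (3.1). The second follows from $F(h)\lesssim h$ and the choice $h=n^{-1/(2s+1)}$.

Let $\sigma:=\min(s,2)$. The linear Taylor term, if present, integrates to zero over $W_h$, so $F(h)\le2h\varphi+Ch^{\sigma+1}$. Hence
$$
\omega_0^2(f;n)\lesssim h^{2s}+\frac{\varphi+h^\sigma}{nh}+\frac1{(nh)^2}.
$$
For $s\le2$ take $h=(\varphi/n)^{1/(2s+1)}+n^{-1/(s+1)}$. For $s>2$ take $h=\min\{(\varphi/n)^{1/(2s+1)},\sqrt\varphi\}+n^{-1/3}$. These choices give (3.2). □

*Proof of Result 3.5.* For the lower bounds we use the following consequence of Lemma A.1. Suppose that $f_1\ge0$ and $f_1+\psi\ge0$ have bounded seminorms, and that
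$$
H^2(f,f_1)+\int\frac{\psi^2}{f_1}\lesssim\frac1n.
$$
Applying the lemma to both functions gives $|\psi^{(j)}(\theta)|\lesssim\omega_j(f;n)$. Write $u:=\alpha-\theta$, and let $c$ be a small constant.

**Part i).** Put $y:=n^{-1/(2m+1)}$ and $h:=n^{-1/(2s+1-2m)}$. The upper bounds follow from (3.1), evaluated at $y$ when $j<m$ and at $h$ when $j\ge m$.

For the lower bounds, take $f_1=f$ if $m=0$, and $f_1=f+y^{2m}\mathbf 1_I$ otherwise. In the latter case,
$$
H^2(f,f_1)\lesssim\int\frac{y^{4m}}{y^{2m}+u^{2m}}\,du\lesssim\frac1n.
$$

If $j<m$, take $\psi=cy^{2m-j}u^j\mathbf 1_I$. Then $|\psi|\le f_1$. Since $2m-2j\ge2$, we also have $\int\psi^2/f_1\lesssim y^{2m+1}=1/n$.

If $j\ge m$, take $\psi=ch^{s-j}u^j\chi(u/h)$. Its seminorm is bounded, and $\int\psi^2/f_1\lesssim h^{2s+1-2m}=1/n$. Moreover,
$$
|\psi|\le ch^{s-m}|u|^m\le c(h^{2s-2m}+u^{2m})\le f_1,
$$
because $s>2m$ implies $h^{2s-2m}\le y^{2m}$. In both cases $|\psi^{(j)}(\theta)|$ has the required order.

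**Part ii).** Put
$$
d:=|\theta-\alpha_0|,\qquad y:=\sqrt b+n^{-1/3},\qquad h:=(f(\theta)/n)^{1/(2s+1)}+n^{-1/(2s-1)}.
$$
Then $f(\theta)\asymp b+d^2$, $h\ge n^{-1/3}$ and $nh^{2s+1}\asymp f(\theta)+h^2$. In this notation, (3.3) reads
$$
\omega_0^2(f;n)\asymp\frac{f(\theta)}{nh}+\frac yn.
$$

*Case $\sqrt b+d\ge4h$.* Here $f\asymp f(\theta)\gtrsim h^2$ on $W_h$, and $y/n\lesssim f(\theta)/(nh)\asymp h^{2s}$. The upper bound is (3.1) at $h$. The lower bound follows with $f_1=f$ and $\psi=h^s\chi(u/h)$.

*Case $\sqrt b+d<4h$.* Now $nh^{2s-1}\asymp1$ and $y\le5h$. Let $g\in U_n(f)$. Apply (A.1) and (A.2) to $g-f$ on the two arcs centred at $\alpha_0$ with half-lengths $4h$ and $y$. They lie in $I$ for large $n$, and their $f$-masses are $O(h^3)$ and $O(y^3)$. We obtain
$$
\max_{|\alpha-\alpha_0|\le4h}|(g-f)'(\alpha)|\lesssim h^{s-1},\qquad|(g-f)(\alpha_0)|\lesssim y^s+\sqrt{y/n}\lesssim\sqrt{y/n}.
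$$
Thus $\omega_0^2(f;n)\lesssim y/n+d^2h^{2s-2}\asymp y/n+d^2/(nh)$.

For the reverse inequality, put $f_1:=f+\sqrt{y/n}\,\mathbf 1_I$. Since $b+\sqrt{y/n}\ge y^2/4$, we have $f_1\gtrsim y^2+(\alpha-\alpha_0)^2$ on $I$. Hence
$$
H^2(f,f_1)\le\frac yn\int_I\frac1{f_1}\lesssim\frac1n,
$$
and Lemma A.1 gives $\omega_0^2(f;n)\gtrsim y/n$.

Next take $\psi=ch^{s-1}(\alpha-\alpha_0)\chi(u/h)$. Its seminorm is bounded, and $\int\psi^2/f_1\lesssim h^{2s-1}\asymp1/n$. Since $h^{s-1}\lesssim n^{-1/3}\le y$, we also have $|\psi|\le f_1$. Therefore $\omega_0^2(f;n)\gtrsim d^2/(nh)$. As $b/(nh)\lesssim y/n$, this proves (3.3).

**Sharpness of (3.2).** Let $f=\varphi+u^2/4$ on $I$, with the remaining mass placed outside $I$. Then $[f]=0$, and part ii) applies with $b=\varphi$ and $B=4$.

If $\varphi\ge n^{-2/(2s-1)}$, the minimum in (3.3) equals $(\varphi/n)^{2s/(2s+1)}$. Otherwise $(\varphi/n)^{2s/(2s+1)}\le\sqrt\varphi/n$. In both cases (3.3) has the same order as the second line of (3.2). □

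*Proof of Result 4.1.* Apply Results 3.2 and 3.5 ii) with $L=\delta=1$ and $b=\alpha_0=0$. For $|\theta|\le\theta_n$, the risk of $\hat f(\theta;p)$ is at most a constant times
$$
\theta_n^2\,n^{-(2s-2)/(2s-1)}+n^{-4/3}=2n^{-4/3}.
$$

For (4.1), define
$$
\bar f(u):=\frac{f(\theta+u)+f(\theta-u)}2=\frac{1-\cos\theta\cos u}{2\pi}.
$$
Since $K$ is even, $EK^2(\Theta_1-\theta)=\int K^2\bar f$. Also $\int1/\bar f=4\pi^2/|\sin\theta|$. The Cauchy–Schwarz inequality and $\int K=1$ then give $\int K^2\bar f\ge|\sin\theta|/(4\pi^2)$.

Let $\mu:=E\hat f_K(\theta)$, so that $\mu^2\le2f(\theta)^2+2(\mu-f(\theta))^2$. For $n\ge2$,
$$
E\big[\hat f_K(\theta)-f(\theta)\big]^2=(\mu-f(\theta))^2+\frac{\int K^2\bar f-\mu^2}n\ge\frac1n\Big\{\frac{|\sin\theta|}{4\pi^2}-2f(\theta)^2\Big\}.
$$
At $\theta=\theta_n$ and for large $n$, this is at least $c\theta_n/n$, which is the stated bound. □
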